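# Inpainting via High-dimensional Universal Shearlets: A Short Proof with a Corrected Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Amiri and Kamyabi-Gol stated that $\ell^1$ minimization with a universal shearlet system on $\mathbb R^D$ fills a small gap in the $j$th frequency band of a hyperplane singularity with relative error $o(2^{-Nj})$ for every $N$, provided that the scaling sequence satisfies $\liminf\alpha_j>0$. We give a short proof in which the Cauchy–Schwarz inequality replaces all estimates of cluster coherence. It yields their statement unchanged when $\alpha_{j+1}-\alpha_j\to0$. For every other such sequence we show that the statement is false, and our proof yields it with $\alpha_j$ replaced by $\max(\alpha_{j-1},\alpha_j,\alpha_{j+1})$ in the bound on the gap. We also give a counterexample to their companion theorem on smooth planar images.

**Keywords** Inpainting · $\ell^1$ Minimization · Clustered sparsity · Universal shearlets

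**Mathematics Subject Classification** 42C40 · 42C15 · 65T60

## 1 Introduction

Inpainting asks for the values of an image on a region where they were lost. A successful method, going back to [7], selects the completion whose coefficients in a suitable frame have the smallest $\ell^1$ norm. The theoretical question is how large a gap a given frame can fill.

King, Kutyniok and Zhuang [12] studied this question for a line singularity in the plane. Genzel and Kutyniok [9] treated the same model with universal shearlets, a version of the frames of Guo and Labate [10] that has an anisotropy parameter $\alpha_j$ at each scale. Amiri and Kamyabi-Gol [1, Theorem 3] extended the result to $\mathbb R^D$. Later work concerns curved singularities [11] and simultaneous separation and inpainting [3, 4].

The proofs in [1, 3, 4, 9, 12] use the cluster coherence of Donoho and Kutyniok [5]. This requires estimates for the masked inner products of the significant frame elements with the elements of every scale and direction. We avoid these inner products altogether. It suffices that the sum of the moduli of the significant elements has small $L^2$ norm on the mask. One pointwise bound for a row of shearlets controls both this norm and the spatial tail of the coefficients. All remaining coefficients are handled together by continuity of the analysis map from the Schwartz space to $\ell^1$. These arguments replace the case analyses in Lemma 1, Proposition 1 and Lemma 2 of [1]. We also prove the frame properties that we use, under two conventions on the generators that are implicit in [1] (see Sect. 3.1).

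The statement in [1] needs a correction. Besides $\liminf\alpha_j>0$, it assumes that the cross-section of the gap has volume $o(2^{-((D-1)\alpha_j+\varepsilon)j})$. However, the $j$th band also meets the scales $j\pm1$, and the proof of [1, Lemma 2] estimates only the middle scale. Theorem 1 below holds with the largest of the three parameters in place of $\alpha_j$, and it contains the original statement when $\alpha_{j+1}-\alpha_j\to0$. Theorem 2 shows that the original statement fails for every other scaling sequence with $\liminf\alpha_j>0$.

Section 2 contains the abstract error estimate, and Sect. 3 completes the proof of the inpainting theorem. Section 4, which is not needed for that proof, contains the counterexamples, including one to [1, Theorem 4].

## 2 Abstract Model and an Error Estimate for $\ell^1$ Minimization

Let $\Psi$ be a Parseval frame for $L^2(\mathbb R^D)$. For a subfamily $\Lambda\subseteq\Psi$, write $\|f\|_{1,\Lambda}=\sum_{\psi\in\Lambda}|\langle f,\psi\rangle|$. Since the $\ell^2$ norm is at most the $\ell^1$ norm,
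$$\|f\|_2\le\|f\|_{1,\Psi}.\tag{1}$$

Let $\mathcal M\subseteq\mathbb R^D$ be a measurable mask and let $\|f\|_{1,\Psi}<\infty$. A *recovery* of $f$ is a function $f^\star$ that minimizes $\|\cdot\|_{1,\Psi}$ among the $L^2$ functions equal to $f$ outside $\mathcal M$. This is Algorithm 1 of [1]. A recovery exists by (1), weak compactness and Fatou's lemma.

**Lemma 1** *If $\Lambda\subseteq\Psi$ satisfies $\big\|\sum_{\psi\in\Lambda}|\psi|\big\|_{L^2(\mathcal M)}\le\frac14$, then every recovery satisfies*
$$\|f^\star-f\|_{1,\Psi}\le4\|f\|_{1,\Psi\setminus\Lambda}.$$

*Proof* The error $e=f^\star-f$ vanishes outside $\mathcal M$, and $\|e\|_{1,\Psi}<\infty$. By Cauchy–Schwarz and (1),
$$\|e\|_{1,\Lambda}\le\int_{\mathcal M}|e|\sum_{\psi\in\Lambda}|\psi|\le\tfrac14\|e\|_2\le\tfrac14\|e\|_{1,\Psi}.$$
Minimality and the triangle inequality now give
$$\begin{aligned}\|f\|_{1,\Psi}\ge\|f+e\|_{1,\Psi}&\ge\|f\|_{1,\Lambda}-\|e\|_{1,\Lambda}+\|e\|_{1,\Psi\setminus\Lambda}-\|f\|_{1,\Psi\setminus\Lambda}\\&\ge\|f\|_{1,\Psi}-2\|f\|_{1,\Psi\setminus\Lambda}+\tfrac12\|e\|_{1,\Psi}.\qquad\square\end{aligned}$$

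The second display is the concentration argument of [12, Sect. 2.2], which goes back to Logan; see [6]. Inequality (1) is also used in [9, 12], and Cauchy–Schwarz estimates of this kind are common in compressed sensing [8]. Our observation is that together they suffice for the gap sizes in question.

## 3 Inpainting via Universal Shearlet Systems

Let $D\ge2$ and $d=D-1$, and write $x=(x',x_D)$. We use $|\cdot|$ for the maximum norm, $\langle x\rangle=1+|x|$, and $\hat f(\xi)=\int f(x)e^{-2\pi\mathrm i x\cdot\xi}dx$. Constants in $\lesssim$ may depend on the fixed data and on a decay exponent $N$, but not on the scale, the shearlet or the mask. A sequence is *negligible* if it is $o(2^{-Nj})$ for every $N$.

### 3.1 The $D$-dimensional System and Its Basic Properties

Let $\hat\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac1{16},\frac1{16}]$ and supported in $[-\frac18,\frac18]$. Put
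$$\hat\Phi(\xi)=\prod_{r=1}^D\hat\phi(\xi_r),\qquad W(\xi)=\big(\hat\Phi(\xi/4)^2-\hat\Phi(\xi)^2\big)^{1/2}.$$
Then $W(\xi)=0$ unless $\frac1{16}<|\xi|<\frac12$, and $W(\xi)=1$ for $\frac18\le|\xi|\le\frac14$. Moreover, $\hat\Phi(\xi)^2+\sum_{j\ge0}W(4^{-j}\xi)^2=1$. Let $v$ be smooth and supported in $[-1,1]$, with $v(0)=1$ and $\sum_{l\in\mathbb Z}|v(t-l)|^2=1$.

Two conventions are implicit in the smoothness assertions of [1], and we adopt them. The function $\phi$ is chosen so that $W$ is smooth. For $D\ge3$ the function $v$ is even, since otherwise the boundary windows below are discontinuous.

A *scaling sequence* has $\alpha_0=0$, and for $j\ge1$ the number $j\alpha_j$ is an integer at most $2j-1$. Throughout we assume
$$\liminf_{j\to\infty}\alpha_j>0.\tag{INP1}$$
Set $a_j=2^{\alpha_jj}$ and $n_j=4^j/a_j$. Then $n_j$ is an integer, $n_j\lesssim4^j$, and $n_j\ge2$ for $j\ge1$.

We index the directions at scale $j$ by the vectors $p\in\mathbb Z^D$ with $|p|=n_j$, identifying $p$ with $-p$. On the pyramid $P_q=\{\xi:|\xi_q|=|\xi|\}$, define the window
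$$m_{j,p}(\xi)=\begin{cases}W(4^{-j}\xi)\displaystyle\prod_{r\ne q}v\Big(n_j\Big(\frac{\xi_r}{\xi_q}-\frac{p_r}{p_q}\Big)\Big)&\text{if }|p_q|=n_j,\\0&\text{otherwise.}\end{cases}$$
These pieces form a continuous function. Indeed, on a common face $\xi_s=\pm\xi_q$ of $P_q$ and $P_s$, both vanish unless $|p_q|=n_j$ and $p_s=\pm p_q$, because $v$ vanishes at the nonzero integers. In the remaining case their factors agree.

For each $p$, fix $q$ with $|p_q|=n_j$. Call $p$ *interior* if this $q$ is unique and *boundary* otherwise. Let $A_{j,p}$ be the diagonal matrix with $4^j$ in position $q$ and $a_j$ elsewhere, multiplied by $2^{D-1}$ in the boundary case.

**Definition 1** ([1]) The *universal shearlet system* $\Psi$ consists of the functions $\Phi(\cdot-k)$ and $\psi_{j,p,k}$, where $j\ge0$, $k\in\mathbb Z^D$ and
$$\hat\psi_{j,p,k}(\xi)=(\det A_{j,p})^{-1/2}\,m_{j,p}(\xi)\,e^{-2\pi\mathrm i\,\xi\cdot A_{j,p}^{-1}k}.$$

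The shear parameters of [1] are the numbers $n_jp_r/p_q$. The shear matrices permute $\mathbb Z^D$, so we have absorbed them into $k$.

**Lemma 2** (a) *$\Psi$ is a Parseval frame.*

(b) *Every Schwartz function $f$ satisfies*
$$\|f\|_{1,\Psi}\lesssim\|f\|_*:=\max_{\nu_1+\dots+\nu_D\le D+1}\ \sup_\xi\ \langle\xi\rangle^{3D+1}|\partial^\nu\hat f(\xi)|.$$

*Proof* (a) We use the usual Fourier series argument [2, 10]. If $m_{j,p}(\xi)\ne0$ and $\xi\in P_s$, then $|\xi|<4^j/2$ and $|\xi-(\xi_s/p_s)p|<a_j/2$. For interior $p$ we have $s=q$. For boundary $p$, the triangle inequality gives $|\xi-(\xi_q/p_q)p|<a_j$. Hence two such points that are congruent modulo $A_{j,p}\mathbb Z^D$ have the same $q$th coordinate, and then coincide. Parseval's identity yields
$$\sum_k|\langle f,\psi_{j,p,k}\rangle|^2=\int|\hat f\,m_{j,p}|^2,$$
and likewise for $\Phi$. On each pyramid $\sum_p|m_{j,p}(\xi)|^2=W(4^{-j}\xi)^2$, so summation proves (a).

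(b) Put $L=2^D4^j$ and $u(\eta)=(\hat f\,\overline{m_{j,p}})(L\eta)$, which is supported in the unit cube. Since $LA_{j,p}^{-1}$ is an integer matrix,
$$\sum_k|\langle f,\psi_{j,p,k}\rangle|\lesssim4^{Dj}\sum_{k\in\mathbb Z^D}|\hat u(k)|.$$
The hyperplanes $\eta_r=0$ and $\eta_r=\pm\eta_s$ cut $\mathbb R^D$ into finitely many cones $U[0,\infty)^D$ with $U\in GL_D(\mathbb Z)$. On each closed cone $u$ is smooth, and its derivatives of order at most $D+1$ are $\lesssim E:=4^{-2Dj}\|f\|_*$.

As $u$ is continuous, $2\pi\mathrm ik\,\hat u(k)$ is the Fourier transform of its piecewise gradient. On each cone, integrate this transform by parts once in each of the $D$ edge directions. This gives
$$|\hat u(k)|\lesssim\frac{E}{\langle k\rangle}\sum_U\prod_{r=1}^D\langle(U^Tk)_r\rangle^{-1}\lesssim E\sum_U\prod_{r=1}^D\langle(U^Tk)_r\rangle^{-1-1/D}.$$
Thus $\sum_k|\hat u(k)|\lesssim E$. There are $\lesssim4^{(D-1)j}$ directions, so scale $j$ contributes $\lesssim4^{-j}\|f\|_*$. The translates of $\Phi$ are treated in the same way, with $u=\hat f\hat\Phi$. $\square$

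The cones are needed because the boundary windows can have kinks when $D\ge3$, contrary to [1, Theorem 2]. For example, for $p=(n_j,n_j,0)$ and $\xi_1,\xi_2>0$, the window contains the factor $v(n_j\xi_3/\max(\xi_1,\xi_2))$.

For interior directions $p=(l,n_j)$, with $l\in\mathbb Z^d$, we write $\psi_{j,l,k}$. For $j\ge1$, call these shearlets *central* if $|l|\le1$. A *row* is a family of central shearlets with $j$, $l$ and $k_D$ fixed. Put $\Delta_j=(a_j^d4^j)^{1/2}$.

**Lemma 3** *Let $j\ge1$. The noncentral windows of scale $j$ vanish for $|\xi'|\le a_j/16$. The central shearlets satisfy, for every $N$,*
$$|\psi_{j,l,k}(x)|\lesssim\Delta_j\langle a_jx'-k'\rangle^{-N}\langle4^jx_D-k_D\rangle^{-N},\tag{2}$$
*and consequently*
$$\sum_{k'\in\mathbb Z^d}|\psi_{j,l,k}(x)|\lesssim\Delta_j\langle4^jx_D-k_D\rangle^{-N}.\tag{3}$$

*Proof* If $m_{j,p}(\xi)\ne0$ and $|\xi'|\le a_j/16$, then $|\xi_D|>4^j/16$. So $\xi\in P_D$ and $n_j|\xi'|/|\xi_D|<1$, which forces $p=\pm(l,n_j)$ with $|l|\le1$.

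A central shearlet equals $\Delta_j\,g(a_jx'-k',4^jx_D-k_D)$, where
$$\hat g(\eta)=W(\eta'/n_j,\eta_D)\prod_{r=1}^dv(\eta_r/\eta_D-l_r).\tag{4}$$
This function is supported in $\{|\eta'|\le1,\ \frac1{16}\le|\eta_D|\le\frac12\}$, and each of its derivatives is bounded uniformly in $j$. Hence $g$ decays rapidly, uniformly in $j$. $\square$

### 3.2 Shearlet Inpainting

Let $w:\mathbb R^d\to[0,1]$ be smooth, compactly supported and not identically zero. The image model of [1] is the measure $w\mathcal L$ with density $w$ on the hyperplane $x_D=0$. Its $j$th band is $f_j=w\mathcal L*F_j$, where $F_j=4^{Dj}F(4^j\cdot)$ and $\hat F=W$. Thus
$$\hat f_j(\xi)=\hat w(\xi')W(4^{-j}\xi).$$

The mask is $\mathcal M_j=B_j\times\mathbb R$. We allow any measurable set $B_j\subseteq\mathbb R^d$, while [1] takes the box $\prod_r[-h_j^{x_r},h_j^{x_r}]$. Put
$$\bar\alpha_j=\max(\alpha_{j-1},\alpha_j,\alpha_{j+1}).$$

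Fix $\varepsilon>0$. For $j\ge2$ we use the cluster of [1, 9], with $\varepsilon/2$ in place of $\varepsilon$:
$$\Lambda_j=\{\psi_{i,l,k}:\ |i-j|\le1,\ |l|\le1,\ |k_D|\le2^{\varepsilon j/2}\}.$$
Fix also a smooth $\chi:\mathbb R^d\to[0,1]$ with $\chi(t)=1$ for $|t|\le\frac12$ and $\chi(t)=0$ for $|t|\ge1$.

**Proposition 1** *The sequence $\|f_j\|_{1,\Psi\setminus\Lambda_j}$ is negligible.*

*Proof* By the support of $W$, only the scales $i$ with $|i-j|\le1$ contribute. By (INP1), there is $\delta>0$ such that $2^{\delta j}\le a_i/16$ for these $i$ and all large $j$. By Lemma 3, the noncentral coefficients of $f_j$ equal those of $\rho_j$, where
$$\hat\rho_j(\xi)=\big(1-\chi(2^{-\delta j}\xi')\big)\,\hat w(\xi')\,W(4^{-j}\xi).$$
On the support of $\hat\rho_j$ we have $|\xi'|\ge2^{\delta j-1}$ and $|\xi|\le4^j$. Since $\hat w$ is a Schwartz function, $\|\rho_j\|_*$ is negligible. By Lemma 2(b), so is the total contribution of the noncentral coefficients.

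For the central coefficients, note that
$$\int|f_j(x)|\langle4^ix_D\rangle^Ndx\le\|w\|_{L^1}\int|F(x)|\langle4x_D\rangle^Ndx\lesssim1.$$
By (3) and the inequality $\langle k_D\rangle\le\langle4^ix_D\rangle\langle4^ix_D-k_D\rangle$, a row contributes $\lesssim\Delta_i\langle k_D\rangle^{-N}$. The rows outside $\Lambda_j$ therefore contribute $\lesssim2^{Dj}2^{-(N-1)\varepsilon j/2}$ for every $N\ge2$. $\square$

**Theorem 1** *Let $(\alpha_j)$ be a scaling sequence satisfying* (INP1). *Suppose that, for some $\varepsilon>0$,*
$$\operatorname{vol}(B_j)=o\big(2^{-((D-1)\bar\alpha_j+\varepsilon)j}\big).\tag{INP2$'$}$$
*Then any recoveries $f_j^\star$ satisfy*
$$\frac{\|f_j^\star-f_j\|_{1,\Psi}}{\|f_j\|_{1,\Psi}}=o(2^{-Nj})\quad\text{for every }N\in\mathbb N_0.\tag{5}$$
*If $\alpha_{j+1}-\alpha_j\to0$, then* (5) *also holds under the condition of* [1]*: for some $\varepsilon>0$,*
$$\operatorname{vol}(B_j)=o\big(2^{-((D-1)\alpha_j+\varepsilon)j}\big).\tag{INP2}$$

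*Proof* By (3), the sum of the moduli in a row of scale $i$ has $L^2(\mathcal M_j)$ norm
$$\lesssim\Delta_i\big(4^{-i}\operatorname{vol}(B_j)\big)^{1/2}=\big(a_i^d\operatorname{vol}(B_j)\big)^{1/2}.$$
The cluster $\Lambda_j$ consists of $\lesssim2^{\varepsilon j/2}$ rows, each with $a_i\lesssim2^{\bar\alpha_jj}$. Hence
$$\Big\|\sum_{\psi\in\Lambda_j}|\psi|\Big\|_{L^2(\mathcal M_j)}\lesssim\Big(2^{(d\bar\alpha_j+\varepsilon)j}\operatorname{vol}(B_j)\Big)^{1/2}\longrightarrow0.$$
By Lemma 2, we may apply Lemma 1 for large $j$. Proposition 1 then shows that the numerator in (5) is negligible. For the denominator, (1) gives
$$\|f_j\|_{1,\Psi}^2\ge\|f_j\|_2^2\ge4^{j-1}\int_{|\xi'|\le4^{j-1}}|\hat w(\xi')|^2d\xi'\longrightarrow\infty.$$
Finally, if $\alpha_{j+1}-\alpha_j\to0$, then (INP2) implies (INP2′) with $\varepsilon/2$. $\square$

## 4 Limits of the Inpainting Results

### 4.1 Large Gaps and Oscillating Scaling Sequences

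To bound the error from below, we show that erasing the image inside the gap can decrease the norm.

**Proposition 2** *Assume* (INP1) *and $w(0)>0$. Let $J$ be an infinite set of scales along which $\alpha_{j+\tau}\to\sigma_\tau$ for $\tau=-1,0,1$, and put $\sigma=\frac12(\min_\tau\sigma_\tau+\max_\tau\sigma_\tau)$. Suppose that $0<\beta<\sigma$ and $B_j\supseteq[-2^{-\beta j},2^{-\beta j}]^d$ for $j\in J$. Then* (5) *fails for every choice of recoveries.*

*Proof* After increasing $\beta$ slightly, choose $\gamma\in(\beta,\sigma)$ so that no $\sigma_\tau$ lies in $[\beta,\gamma]$. Note that $\gamma<2$. Let $j\in J$ be large and put $h=2^{-\beta j}$. With $\hat\kappa(t)=W(0,t)$, define
$$\tilde f_j(x)=w(x')\,4^j\kappa(4^jx_D),\qquad e_j(x)=\chi(x'/h)\tilde f_j(x).$$
Since $W(\xi)=W(0,\xi_D)$ for $|\xi'|\le\frac1{16}$, Lemma 2(b) and the decay of $\hat w$ show that $\|f_j-\tilde f_j\|_{1,\Psi}$ is negligible. We estimate the gain $\|\tilde f_j\|_{1,\Psi}-\|\tilde f_j-e_j\|_{1,\Psi}$.

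The function $\hat e_j$ is supported in $4^j/16\le|\xi_D|\le4^j/2$, and each of its derivatives is $\lesssim\langle h\xi'\rangle^{-N}$. Cut it off with $\chi(2^{-\gamma j}\xi')$, as in Proposition 1. Up to a negligible error, we then need only consider the windows of scales $i=j+\tau$ with
$$p=(l,n_i),\qquad|l|\le1+16\cdot2^{\gamma j}/a_i.$$
Let $i^*=j+\tau^*$, where $\sigma_{\tau^*}$ is the largest of the three limits.

*Scales with $\sigma_\tau<\beta$.* There are $\lesssim(2^{\gamma j}/a_i)^d$ relevant windows, all interior because $\gamma<2$. Substituting $\eta'+\eta_Dl$ for $\eta'$ in (4) shows that $|g(y)|\lesssim\langle y'\rangle^{-N}\langle y_D+l\cdot y'\rangle^{-N}$, uniformly for $|l|<n_i$. Hence $\sum_k|\psi_{i,l,k}|\lesssim\Delta_i$. Since $\|e_j\|_{L^1}\lesssim h^d$ and $\gamma<\sigma$, the loss at such a scale is
$$\lesssim\Big(\frac{2^{\gamma j}}{a_i}\Big)^dh^d\Delta_i\lesssim\Big(\frac{2^{\gamma j}}{\sqrt{a_ia_{i^*}}}\Big)^dh^d\Delta_{i^*}=o(h^d\Delta_{i^*}).$$

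*Scales with $\sigma_\tau>\gamma$.* These include $i^*$. Only central windows are relevant, and $a_ih\to\infty$. Put $c_k=\chi(k'/(a_ih))\in[0,1]$. For $\psi=\psi_{i,l,k}$,
$$|\langle\tilde f_j,\psi\rangle|-|\langle\tilde f_j-e_j,\psi\rangle|\ge c_k|\langle\tilde f_j,\psi\rangle|-|\langle e_j-c_k\tilde f_j,\psi\rangle|.\tag{6}$$
We have
$$|\chi(x'/h)-c_k|\lesssim\frac{|a_ix'-k'|}{a_ih}\big(\mathbf 1_{|x'|\le h}+\mathbf 1_{|k'|\le a_ih}\big).$$
By (2), the subtracted terms on the right of (6) therefore sum to $\lesssim h^d\Delta_i/(a_ih)=o(h^d\Delta_i)$.

For $l=0$ and $k_D=0$, Plancherel's theorem and the substitution $\xi_D=4^it$ give
$$\langle\tilde f_j,\psi\rangle=\frac{\Delta_i}{a_i^d}\iint\hat w(\xi')W(0,4^\tau t)W(4^{-i}\xi',t)\prod_{r=1}^d\overline{v\Big(\frac{\xi_r}{a_it}\Big)}\,e^{2\pi\mathrm i\,\xi'\cdot k'/a_i}\,d\xi'dt.$$
By dominated convergence, the integral equals $b_\tau w(k'/a_i)+o(1)$ uniformly in $k'$, where $b_\tau=\int W(0,4^\tau t)W(0,t)\,dt$. Here $b_\tau>0$, since $W(0,t)$ and $W(0,4t)$ are both positive wherever $0<\hat\phi(t)<1$. Summing over $|k'|\le a_ih/2$ and using $w(0)>0$, we find that the gain at this scale is $\gtrsim h^d\Delta_i$.

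The total gain is thus $\gtrsim h^d\Delta_{i^*}\ge h^d$. As $f_j-e_j$ equals $f_j$ outside the mask, minimality gives
$$\|f_j^\star-f_j\|_{1,\Psi}\ge\|f_j\|_{1,\Psi}-\|f_j-e_j\|_{1,\Psi}\gtrsim2^{-\beta dj}.$$
By Lemma 2(b), $\|f_j\|_{1,\Psi}\lesssim4^{(3D+1)j}$. So the relative error is not negligible. $\square$

**Theorem 2** *Assume* (INP1) *and $w(0)>0$. Then* (5) *holds for all sequences of centered boxes satisfying* (INP2) *if and only if $\alpha_{j+1}-\alpha_j\to0$.*

*Proof* Sufficiency is part of Theorem 1. Suppose that $\omega=\limsup|\alpha_{j+1}-\alpha_j|>0$. The limit points of the pairs $(\alpha_j,\alpha_{j\pm1})$ form a compact symmetric set, which contains a pair $(s,s+\omega)$. Choose such a pair with $s$ minimal.

Along a suitable set $J$, the three limits in Proposition 2 exist, with $\sigma_0=s$ and $\max_\tau\sigma_\tau=s+\omega$. The definition of $\omega$ gives $\min_\tau\sigma_\tau\ge s-\omega$, and minimality of $s$ excludes equality. Hence $\sigma>s$.

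Choose $\beta\in(s,\sigma)$. Take cubes of half-side $2^{-\beta j}$ for $j\in J$ and $2^{-j^2}$ otherwise. They satisfy (INP2) for $0<\varepsilon<d(\beta-s)$, but (5) fails by Proposition 2. $\square$

For example, one may take $\alpha_j=1$ for odd $j$ and $\alpha_j=\frac12$ for even $j\ge2$, with $\beta=\frac23$ at the even scales.

Proposition 2 also bears on the necessity question raised in [1]. If $\alpha_j\to\alpha>0$ and $w(0)>0$, then for centered cubes of half-side $2^{-\beta j}$ the rate (5) holds when $\beta>\alpha$ and fails when $0<\beta<\alpha$. We make no claim about slower convergence in the second case.

### 4.2 The Smooth Image Model on $L^2(\mathbb R^2)$

Theorem 4 of [1] asserts the analogue of (5) for $w_j=w*F_j$, where now $w\in C_c^\infty(\mathbb R^2)$ and the masks are centered rectangles of area $o(2^{-(2+\alpha_j+\varepsilon)j})$. By Lemma 2(b), $\|w_j\|_{1,\Psi}$ is itself negligible. The *absolute* error is at most $2\|w_j\|_{1,\Psi}$, so it is negligible for arbitrary masks. The assertion about the relative error is false.

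**Proposition 3** *Let $D=2$ and $\alpha_j=1$ for $j\ge1$. Take the masks $[-h_j,h_j]^2$ with $h_j=2^{-7j/4}$, which satisfy the area condition with $\varepsilon=\frac14$. There is $w\in C_c^\infty(\mathbb R^2)$ for which the relative error tends to $1$ along a subsequence.*

*Proof* Let $\theta$ be smooth, supported in $[-1,1]^2$ and equal to $1$ near $0$. Put $\theta_j=16^j\theta(4^j\cdot)$ and
$$y_j=\theta_j*F_j=16^j(\theta*F)(4^j\cdot).$$
Since $\hat\theta$ is analytic, $\theta*F\ne0$, and (1) gives $\|y_j\|_{1,\Psi}\gtrsim4^j$. Since $4^jh_j=2^{j/4}$, the functions $(1-\theta(\cdot/h_j))y_j$ tend to zero in the Schwartz space, and hence in $\|\cdot\|_{1,\Psi}$.

For any $j_1<j_2<\cdots$, the function $w=\sum_{s\ge1}2^{-sj_s}\theta_{j_s}$ lies in $C_c^\infty$. By Lemma 2(b), $\|\theta_i*F_j\|_{1,\Psi}$ is negligible in $j$ for fixed $i$, and bounded in $i$ for fixed $j$. We can therefore choose the $j_s$ inductively so that
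$$w_{j_s}=2^{-sj_s}(y_{j_s}+z_s),\qquad\|z_s\|_{1,\Psi}\le1.$$
For $j=j_s$, the function $w_j-2^{-sj}\theta(\cdot/h_j)y_j$ equals $w_j$ outside the mask and has norm $\lesssim2^{-sj}$. On the other hand, $\|w_j\|_{1,\Psi}\gtrsim2^{-sj}4^j$ for large $s$. Thus $\|w_j^\star\|_{1,\Psi}=o(\|w_j\|_{1,\Psi})$ along this subsequence, which proves the claim. $\square$
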